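# Learning to Precondition: A Sharp Regularity Threshold for the Depth of Weight-Tied Uzawa Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iUzawa-Net of Song, Yuan, Yue and Zeng unrolls an inexact Uzawa method for nonsmooth optimal control. With tied weights, its outputs can be made $\varepsilon$-optimal from layer $O(\log(1/\varepsilon))$ onward. We determine how far this bound can be improved for Poisson control with $|u|\le1$ on the unit cube in dimension $d\le3$. PDE solves and projections are exact. The layers share one self-adjoint positive definite preconditioner, which is otherwise arbitrary and may depend on $\varepsilon$ and the total depth. Let the desired states vanish on the boundary and range over a sufficiently large $H^s$ ball, and let $\varepsilon$ be small. If $s>2$, all layers from the third onward can be made $\varepsilon$-optimal, and the second cannot. If $0<s\le2$, the logarithmic order is optimal. The lower bound holds for every bounded self-adjoint preconditioner, without any assumption on its norm or stability. It cannot in general be stated for a single layer: when the primal proximal parameter is zero, the fourteenth layer can be made $\varepsilon$-optimal on any compact set of data.

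## 1 Introduction

When an optimal control problem must be solved for many data, it is natural to fix the number of iterations of a solver and learn its preconditioner. The online cost is then governed by the depth of the resulting network. Song, Yuan, Yue and Zeng [1] introduced such a network for nonsmooth PDE-constrained problems and proved that logarithmic depth suffices, even when all layers share their parameters. We ask what the best shared preconditioner can achieve. For the Poisson model problem, the answer changes abruptly with the regularity of the data.

### 1.1 Model

Let $\Omega\subset\mathbb R^d$ be a bounded domain, $S$ a bounded linear solution operator on $L^2=L^2(\Omega)$, and $\alpha>0$. Consider

$$
\min\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{s.t.}\quad y=S(u+f),\quad u\in U_{ad}:=\{u:|u|\le1\text{ a.e.}\}. \tag{1.1}
$$

Unmarked norms are $L^2$ norms or the corresponding operator norms. Let $P$ be the pointwise projection onto $[-1,1]$. The optimal control depends only on $z=y_d-Sf$ and is denoted by $T(z)$. It is the unique solution of

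$$
u=P\big(\alpha^{-1}S^*(z-Su)\big). \tag{1.2}
$$

The map $T$ is odd, and strong convexity gives $\|T(z)-T(z')\|\le\alpha^{-1}\|S^*(z-z')\|$.

Fix a proximal parameter $\tau\ge0$ and put $\sigma(t)=P(t/(\alpha+\tau))$. The method unrolled in [1] is

$$
u^{k+1}=\sigma(\tau u^k-S^*p^k),\qquad p^{k+1}=p^k+M(Su^{k+1}-p^k-z),\qquad u^0=p^0=0, \tag{1.3}
$$

where $M$ is written $Q_S^{-1}$ in [1]. We call $M$ the preconditioner and $u^k=u^k(z)$ the output of layer $k$. With $J=I-M$ and $v^k=-S^*p^k$, we have $u^1=0$ and

$$
u^{k+1}=\sigma(\tau u^k+v^k),\qquad v^k=\sum_{j=0}^{k-1}S^*J^jM(z-Su^{k-j}). \tag{1.4}
$$

We abbreviate "bounded, self-adjoint and coercive" to SPD.

**Definition 1.1.** For $Z\subset L^2$ and $\varepsilon>0$, let $L_0(\varepsilon,Z)$ be the least integer $L_0\ge1$ such that, for every $L\ge L_0$, some SPD operator $M$ satisfies

$$
\sup_{z\in Z}\|u^k(z)-T(z)\|\le\varepsilon\qquad\text{for all }L_0\le k\le L.
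$$

This is the asymptotic $\varepsilon$-optimality of [1, Theorem 4.16], taken with exact layers and optimized over the shared preconditioner.

### 1.2 Classical Bounds for the Iteration (1.3)

Inexact Uzawa methods were analyzed in [2, 3] for linear problems and in [4] for nonlinear problems arising in control. These analyses impose spectral conditions on the preconditioners.

We use the following consequence of [1, Proposition 4.6 and Remark 4.7]. If $M$ is a fixed SPD operator with $M^{-1}\succeq I+\alpha^{-1}SS^*$, then $u^k(z)$ converges linearly to $T(z)$, uniformly on bounded sets. Hence, for bounded $Z$,

$$
L_0(\varepsilon,Z)=O(\log(1/\varepsilon)). \tag{1.5}
$$

A learned preconditioner need not obey such a condition, because it is applied only finitely many times. For the same reason, an asymptotic convergence rate does not yield a lower bound on $L_0$.

### 1.3 Optimization-Informed Neural Networks

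Algorithm unrolling goes back to [5]. For sparse recovery, linear convergence with layer-dependent weights was proved in [6], and a lower bound of linear type for a restricted class of weights and thresholds was proved in [7]. Solution operators of variational inequalities were approximated by unrolled contractions in [8]; see [9, Section 6.4] for a recent account of depth bounds obtained by unrolling. It was observed in [10, Proposition 3.2] that one step with a general matrix preconditioner solves finitely many training problems whose initial gradients are linearly independent.

The closest work is [1]. Its Theorem 4.16 transfers (1.5) to networks that are *weight tying*, meaning that all layers coincide, and *algorithm tracking*, meaning that each layer performs a step of (1.3) up to a tolerance $\delta$. Its corollary covers bounded subsets of $H^s$ for every $s>0$. We know of no published improvement of this depth bound, and of no published lower bound for unrestricted preconditioners.

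### 1.4 Methodology

For the upper bounds, we use the projection in (1.3), on a very small part of $\Omega$, as the hidden layer of a neural network. A shared positive operator couples any two regions symmetrically and at every step. We therefore introduce very large eigenvalues whose effect appears only after a prescribed delay, and we confine the unwanted effects to small sets.

For the lower bound, we must rule out every such mechanism. The difficulty is that $P$ hides arbitrarily large values on small sets that depend on the data. A Gaussian change of density shows that accuracy over a range of layers bounds the powers of $J$, as seen from outside one small set that is independent of the data. The remaining system is then shown to converge no faster than linearly.

### 1.5 Contributions

By the *Poisson problem* we mean (1.1) with $\Omega=(0,1)^d$, $d\le3$, and $S=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. Let

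$$
Z_s(R)=\{z\in H^s(\Omega)\cap H_0^1(\Omega):\|z\|_{H^s}\le R\}.
$$

For this problem, every $\alpha>0$ and $\tau\ge0$, sufficiently large $R$ and sufficiently small $\varepsilon$, Corollary 4.6 gives

$$
L_0(\varepsilon,Z_s(R))=\begin{cases}3,&s>2,\\ \Theta(\log(1/\varepsilon)),&0<s\le2.\end{cases}
$$

Both halves follow from stronger statements.

* For $z=Sw$ with $w$ in a compact set, one SPD preconditioner makes the layers $3,\dots,L$ approximate any prescribed odd continuous maps into $U_{ad}$ (Theorem 3.5). This holds under Assumption 2.1, which also covers the heat equation.
* For the Poisson problem with $w$ in a sufficiently large $L^2$ ball, every bounded self-adjoint preconditioner has worst-case error greater than $e^{-An}$ at one of the layers $n,\dots,4n+5$. Here $A$ depends only on $\alpha,\tau,d$ (Theorem 4.5).

For $\tau=0$, we also show under Assumption 2.1 that any single layer $L\ge14$ can be made $\varepsilon$-optimal on an arbitrary compact set (Theorem 3.7).

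The lower bound includes the convolutional preconditioners used in [1]. The preconditioners in our upper bounds are finite-rank perturbations of a multiple of the identity. We do not show that they can be taken convolutional, and we give no bound on their rank or norm.

### 1.6 Organization

Section 2 describes the preconditioners used in the constructions. Section 3 proves the approximation theorems. Section 4 proves the lower bound and the threshold, and Section 5 concludes.

## 2 Preconditioner Design

In this section we reduce the design of $M$ to the choice of finitely many scalar filters. Write $\mathcal D=C_c^\infty(\Omega)$ and $(a\otimes b)v=\langle b,v\rangle a$. The following assumption is in force in Sections 2 and 3.

**Assumption 2.1.** The operator $S$ is compact, and there is a linear map $\ell:\mathcal D\to L^2$ with $S^*\ell(e)=e$ for all $e\in\mathcal D$.

The Poisson, anisotropic Neumann and heat equations of [1, Section 5] satisfy this assumption, with $\ell$ the formal adjoint of the differential operator. For the heat equation, $\Omega$ is the space-time cylinder.

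**Definition 2.2.** A *mode* is a pair $(\lambda,\xi)\in(-\infty,1)\times L^2$. Its *profile* is $S^*\xi$, and its *mass* is $\|\xi\|^2/(1-\lambda)$. A *modal system* $\Sigma$ is a finite list of modes of total mass less than one. Its outputs are defined by $u^0=0$ and

$$
u^{k+1}=\sigma(\tau u^k+v^k),\qquad v^k=\sum_{(\lambda,\xi)\in\Sigma}\ \sum_{j=0}^{k-1}\lambda^j\langle\xi,z-Su^{k-j}\rangle S^*\xi, \tag{2.1}
$$

with $0^0=1$. The inner sum is the *contribution* of the mode to $v^k$.

The outputs are odd continuous functions of $z$, and $u^1=0$. For $e\in\mathcal D$, we write $[\lambda,e]=(\lambda,\ell(e))$ and call this an *interior mode*. If $z=Sw$, its contribution is

$$
\sum_{j=0}^{k-1}\lambda^j\langle e,w-u^{k-j}\rangle e. \tag{2.2}
$$

**Proposition 2.3.** Let $\Sigma$ be a modal system, $Z\subset L^2$ compact, $L\ge1$ and $\varepsilon>0$. There are $\gamma>0$ and a self-adjoint positive semidefinite operator $M_0$ of finite rank such that, for $M=\gamma I+M_0$, the outputs of (1.3) and (2.1) differ by less than $\varepsilon$ for all $z\in Z$ and $k\le L$.

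*Proof.* Let $(\lambda_i,\xi_i)$ be the modes. The Gram matrix $G$ of the vectors $\xi_i/\sqrt{1-\lambda_i}$ has trace less than one. Choose an orthonormal sequence $(h_j)$ orthogonal to all $\xi_i$, and set

$$
\eta_i^\nu=\frac{\xi_i}{\sqrt{1-\lambda_i}}+\sum_j\big[(I-G)^{1/2}\big]_{ij}h_{\nu+j},\qquad M_\nu=\sum_i(1-\lambda_i)\,\eta_i^\nu\otimes\eta_i^\nu .
$$

For each $\nu$ the vectors $\eta_i^\nu$ are orthonormal. Hence

$$
S^*(I-M_\nu)^jM_\nu=\sum_i\lambda_i^j(1-\lambda_i)\,(S^*\eta_i^\nu)\otimes\eta_i^\nu .
$$

As $\nu\to\infty$, $\eta_i^\nu$ converges weakly to $\xi_i/\sqrt{1-\lambda_i}$, and so $S^*\eta_i^\nu$ converges strongly. The set $Z-SU_{ad}$ is relatively compact. Thus the operators in (1.4) converge to those in (2.1) uniformly on this set. Since $\sigma$ is Lipschitz, the first $L$ outputs converge uniformly on $Z$, by induction.

Fix a large $\nu$ and take $M_0=M_\nu$. The same induction shows that adding $\gamma I$ changes these outputs arbitrarily little when $\gamma$ is small. ∎

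## 3 Universal Approximation with One Preconditioner

In this section we construct modal systems with prescribed outputs, first for regular data and then for general compact sets. A set $W$ is called symmetric if $W=-W$. Every compact set lies in a compact symmetric set.

### 3.1 Preliminaries

The first lemma is a bias-free form of the classical approximation theorems for shallow networks [11, 12].

**Lemma 3.1.** Let $W\subset L^2$ be compact and symmetric, $\Phi:W\to L^2$ odd and continuous, and $\eta>0$. There are $c_i,g_i\in\mathcal D$, $1\le i\le r$, with

$$
\sup_{w\in W}\Big\|\Phi(w)-\sum_{i=1}^r\sigma(\langle g_i,w\rangle)c_i\Big\|<\eta. \tag{3.1}
$$

*Proof.* Projecting $\Phi(W)$ onto a large finite-dimensional subspace of $\mathcal D$ reduces the claim to scalar functions. By the Stone–Weierstrass theorem, the functions $\cos\langle g,w\rangle$ and $\sin\langle g,w\rangle$, $g\in\mathcal D$, span a dense subspace of $C(W)$. Taking odd parts removes the cosines. On a bounded interval, the sine is a uniform limit of odd continuous piecewise linear functions, and each of these is a linear combination of dilates of $\sigma$. ∎

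**Lemma 3.2.** For $g\in\mathcal D$ and $\eta>0$, there are $g_\nu\in\mathcal D$ converging weakly to $g$ with $|\operatorname{supp}g_\nu|<\eta$. In particular, $\langle g_\nu,w\rangle\to\langle g,w\rangle$ uniformly for $w$ in a compact set.

*Proof.* Take $g_\nu(x)=g(x)\chi(\nu x_1)$ with $\nu\in\mathbb N$. Here $\chi$ is smooth and 1-periodic, has mean one, and is supported in a sufficiently small fraction of each period. ∎

**Lemma 3.3.** For each modal system $\Sigma$ and $n\ge1$ there is a constant $C$ with the following property. Let $\hat\Sigma$, with outputs $\hat u^k,\hat v^k$, be obtained by adding modes to $\Sigma$. Let $\omega\subset\Omega$ be measurable. Suppose that, for some $z$ and all $k<n$, the added modes contribute at most $\eta$ to $\hat v^k$ in the norm of $L^2(\Omega\setminus\omega)$. Then

$$
\|\hat u^k-u^k\|\le C(\eta+|\omega|^{1/2})\qquad(k\le n).
$$

The same bound holds for the difference between $v^n$ and the contribution of the old modes to $\hat v^n$.

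*Proof.* The contribution of the old modes to $\hat v^k$ differs from $v^k$ by at most $C\sum_{j\le k}\|\hat u^j-u^j\|$. Use $|\sigma|\le1$ on $\omega$ and the Lipschitz continuity of $\sigma$ elsewhere. This gives

$$
\|\hat u^{k+1}-u^{k+1}\|\le2|\omega|^{1/2}+C\eta+C\sum_{j\le k}\|\hat u^j-u^j\|\qquad(k<n).
$$

Both claims follow by induction. ∎

### 3.2 Prescribing All Layers from the Third Onward

The main step changes the output of one layer while nearly preserving all earlier outputs.

**Proposition 3.4.** Let $W\subset L^2$ be compact and symmetric, and let $F:W\to U_{ad}$ be odd and continuous. Let $\Sigma$ be a modal system of interior modes, $n\ge2$ and $\varepsilon>0$. There is a modal system $\hat\Sigma$ of interior modes such that, for $z=Sw$ with $w\in W$,

$$
\|\hat u^k-u^k\|<\varepsilon\quad(k\le n),\qquad\|\hat u^{n+1}-F(w)\|<\varepsilon .
$$

*Proof.* Fix $\eta\in(0,1)$. All estimates below are uniform on $W$, and the constants in $O(\eta)$ do not depend on the choices made in the proof. Apply Lemma 3.1 to

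$$
\Phi(w)=(\alpha+\tau)F(w)-\tau u^n(Sw)-v^n(Sw).
$$

By Lemma 3.2, we may assume that the supports of the $g_i$ in (3.1) have total measure less than $\eta^2$.

The supports of the $c_i$, the $g_i$ and the profiles of $\Sigma$ form a compact subset of $\Omega$. Choose disjoint balls $B_1,\dots,B_r\subset\Omega$ outside this set, of total measure less than $\eta^2$.

*Step 1: oscillating functions.* Choose smooth odd 1-periodic functions $\chi\not\equiv0$ and $\tilde\chi$, with $\tilde\chi=\operatorname{sgn}\chi$ wherever $\chi\ne0$. Choose $\psi_i,\tilde\psi_i\in C_c^\infty(B_i)$ with $0\le\psi_i\not\equiv0$ and $\tilde\psi_i=1$ on $\operatorname{supp}\psi_i$. Let $c_{i,\nu}\rightharpoonup c_i$ be given by Lemma 3.2, with supports of total measure less than $\eta^2$ for each $\nu$. For large $\nu$, put

$$
a_i=c_i-c_{i,\nu},\qquad b_i=\frac{\psi_i\,\chi(\nu x_1)}{\|\psi_i\,\chi(\nu x_1)\|_{L^1}},\qquad\tilde b_i=\tilde\psi_i\,\tilde\chi(\nu x_1).
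$$

The denominator has a positive limit. Thus all three sequences are bounded and converge weakly to zero. Since $\sigma$ is odd,

$$
\langle b_i,\sigma(t\tilde b_i)\rangle=\sigma(t)\qquad(t\in\mathbb R). \tag{3.2}
$$

Choose $\beta>0$ and $\eta_1\in(0,\eta)$ with

$$
\beta^2\sum_i\|c_i\|\sup_\nu\|a_i\|_{L^1}<\eta,\qquad\frac{3\eta_1}{\alpha}\sum_i\|c_i\|\sup_\nu\|b_i\|<\eta. \tag{3.3}
$$

Set $e_i=\beta a_i-(-1)^n\beta^{-1}b_i$. Now fix $\nu$ so large that, on $W$,

$$
\|\langle\tilde b_i,w\rangle\tilde b_i\|<\eta_1\quad(1\le i\le r),\qquad\sum_i\|\langle e_i,w\rangle e_i\|<\eta_1/2. \tag{3.4}
$$

*Step 2: the new modes.* For $1\le i\le r$, add the three modes

$$
[-\Lambda,\ g_i+\tilde b_i],\qquad[-\Lambda,\ \Lambda^{-(n-2)/2}e_i],\qquad\big[-\Lambda_1,\ \Lambda_1^{-(n-1)/2}(\beta_1c_i+\beta_1^{-1}h_i)\big].
$$

The remaining parameters are chosen in the order $\Lambda,h_i,\beta_1,\Lambda_1$. The added mass is arbitrarily small when $\Lambda$ and $\Lambda_1$ are large.

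Consider the second family in (2.2). The terms with $j<n-2$ are $O(1/\Lambda)$. For $k<n$, the only other term has $k=n-1$ and $j=n-2$. It involves $\hat u^1=0$ and is controlled by (3.4). Hence, for large $\Lambda$, this family contributes less than $\eta_1$ to $\hat v^k$ for $k<n$. Its contribution to $\hat v^n$ is within $\eta_1$ of

$$
(-1)^{n-1}\sum_i\langle e_i,\hat u^2+\Lambda w\rangle e_i. \tag{3.5}
$$

As $\Lambda_1\to\infty$, the contribution of the third family tends to zero for $k<n$. For $k=n$, outside the supports of the $h_i$, it tends to

$$
(-1)^{n-1}\sum_i\langle h_i+\beta_1^2c_i,w\rangle c_i.
$$

By Lemma 3.2, choose $h_i\in\mathcal D$, with supports of total measure less than $\eta^2$, so that $\langle h_i,w\rangle$ is close to $-\Lambda\beta\langle e_i,w\rangle$ on $W$. Then take $\beta_1$ small and $\Lambda_1$ large. In this way the third family contributes less than $\eta_1$ for $k<n$. Outside the supports of the $h_i$, its contribution to $\hat v^n$ is within $\eta$ of

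$$
-(-1)^{n-1}\Lambda\beta\sum_i\langle e_i,w\rangle c_i. \tag{3.6}
$$

*Step 3: the hidden layer.* The old profiles vanish on $B_i$. By (3.4) and Step 2, $\hat v^1$ differs from $\langle g_i,w\rangle\tilde b_i$ by less than $3\eta_1$ in $L^2(B_i)$. Since $\hat u^2=\sigma(\hat v^1)$, it follows from (3.1)–(3.3) that

$$
\Big\|\sum_i\langle b_i,\hat u^2\rangle c_i-\Phi(w)\Big\|<2\eta. \tag{3.7}
$$

*Step 4: the output.* Let $\omega$ be the union of the balls $B_i$ and the supports of $g_i$, $c_{i,\nu}$ and $h_i$. Then $|\omega|<4\eta^2$. Outside $\omega$, the first family vanishes and $e_i=\beta c_i$. There the sum of (3.5) and (3.6) is

$$
\sum_i\big(\langle b_i,\hat u^2\rangle+(-1)^{n-1}\beta^2\langle a_i,\hat u^2\rangle\big)c_i=\Phi(w)+O(\eta),
$$

by (3.3) and (3.7). Lemma 3.3 now gives $\|\hat u^k-u^k\|=O(\eta)$ for $k\le n$, and

$$
\tau\hat u^n+\hat v^n=(\alpha+\tau)F(w)+O(\eta)\quad\text{in }L^2(\Omega\setminus\omega).
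$$

Apply $\sigma$ outside $\omega$, and use $|\hat u^{n+1}-F(w)|\le2$ on $\omega$. This yields $\|\hat u^{n+1}-F(w)\|=O(\eta)$. It remains to take $\eta$ small. ∎

**Theorem 3.5.** Let Assumption 2.1 hold and $\tau\ge0$. Let $W\subset L^2$ be compact and symmetric, $L\ge3$, and let $F_3,\dots,F_L:W\to U_{ad}$ be odd and continuous. For every $\varepsilon>0$ there is an SPD operator $M$ such that the outputs of (1.3) satisfy

$$
\sup_{w\in W}\|u^k(Sw)-F_k(w)\|<\varepsilon\qquad(3\le k\le L).
$$

In particular, $L_0(\varepsilon,SW)\le3$.

*Proof.* Start from the empty system and apply Proposition 3.4 for $n=2,\dots,L-1$, with target $F_{n+1}$ and tolerance $\varepsilon/L$. Then apply Proposition 2.3 with the same tolerance. For the last assertion, take $F_k=T\circ S$. ∎

Thus, on such data, weight tying and exact tracking of (1.3) do not by themselves force the layers to approach the optimal control. They may follow any finite sequence of odd continuous feasible maps.

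### 3.3 One Layer on an Arbitrary Compact Set

Step 1 above used the compactness of the set of $w$. For general data we use a different device. It rests on a familiar feature of truncated moment problems [13]: a small mass far from the origin can change high moments while hardly affecting low ones.

**Lemma 3.6.** Let $a,b\in\mathcal D$, $q\ge1$ and $n\ge3q+1$. For each $\Lambda\ge1$ there are $n$ interior modes with profiles in $\operatorname{span}\{a,b\}$ such that, as $\Lambda\to\infty$:

1. their total mass tends to zero;
2. their total contribution to $v^k$ tends to zero for $k\le q$;
3. outside $\operatorname{supp}b$, their total contribution to $v^n$ is $\langle b,u^{q+1}\rangle a+o(1)$.

The limits are uniform over bounded $z$ and all sequences $u^j\in U_{ad}$ with $u^1=0$.

*Proof.* Put $m=n-q-1$. Let $\kappa_m=-1$, $\kappa_{n-1}=1$, and $\kappa_j=0$ otherwise. With $\lambda_i=-i\Lambda$ for $1\le i\le n$, solve the Vandermonde system

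$$
\sum_i\lambda_i^jt_i=\kappa_j\qquad(0\le j<n).
$$

Then $t_i=O(\Lambda^{-m})$. Take the modes $[\lambda_i,e_i]$, where $e_i=\beta a+\beta^{-1}t_ib$ and $\beta^2=\Lambda^{1/2-n}$. Since $n\ge3q+1$, we have $\beta^{-2}t_i^2=O(\Lambda^{1/2-q})$, which proves the first claim. For $j<n$,

$$
\begin{aligned}
\sum_i\lambda_i^j\,e_i\otimes\ell(e_i)={}&\kappa_j\big(a\otimes\ell(b)+b\otimes\ell(a)\big)\\
&+O(\Lambda^{j-n+1/2})\,a\otimes\ell(a)+O(\Lambda^{j-q+1/2})\,b\otimes\ell(b).
\end{aligned}
$$

For $j<q$ this tends to zero, which proves the second claim. Outside $\operatorname{supp}b$, the contribution to $v^n$ is

$$
\langle\ell(b),z\rangle a-\langle\ell(b),z-Su^{q+1}\rangle a+o(1),
$$

which proves the third. ∎

**Theorem 3.7.** Let Assumption 2.1 hold, $\tau=0$ and $L\ge14$. Let $Z\subset L^2$ be compact and symmetric, and let $F:Z\to U_{ad}$ be odd and continuous. For every $\varepsilon>0$ there is an SPD operator $M$ with $\sup_{z\in Z}\|u^L(z)-F(z)\|<\varepsilon$. This applies in particular to $F=T$.

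*Proof.* Fix $\eta>0$ and apply Lemma 3.1 to $\Phi=\alpha F$ on $Z$. Choose $2r$ disjoint balls $B_i,B_i'\subset\Omega$ whose union $\omega$ has measure less than $\eta^2$. Choose $b_i,\tilde b_i\in C_c^\infty(B_i)$ with $\int b_i=1$ and $\tilde b_i=1$ on $\operatorname{supp}b_i$. Choose $b_i',\tilde b_i'$ in the same way in $B_i'$.

Put $\xi_i=g_i+t\ell(\tilde b_i')$. For small $t>0$, (3.1) still holds with $\xi_i$ in place of $g_i$, and the matrix

$$
(\langle b_i',S^*\xi_l\rangle)_{i,l}=(\langle b_i',S^*g_l\rangle)_{i,l}+tI
$$

is invertible. Hence there are linear combinations $e_i$ of the $b_l'$ with $\langle e_i,S^*\xi_l\rangle=\delta_{il}$. We add three groups of modes, fixing each before choosing the next.

First take the modes $(0,\sqrt\beta\,\xi_i)$. Their mass and all their contributions are $O(\beta)$. The function $\alpha\beta^{-1}u^2$ is the truncation of $\sum_l\langle\xi_l,z\rangle S^*\xi_l$ at height $\alpha/\beta$. By dominated convergence,

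$$
\alpha\beta^{-1}\langle e_i,u^2\rangle\to\langle\xi_i,z\rangle\quad\text{uniformly on }Z\text{ as }\beta\to0.
$$

Next apply Lemma 3.6 for each $i$, with $(q,n)=(1,4)$ and $(a,b)=(\tilde b_i,\alpha\beta^{-1}e_i)$. These modes vanish outside $\omega$ and change $u^2$ arbitrarily little. For small $\beta$ and then large $\Lambda$, the function $v^4$ is arbitrarily close to $\langle\xi_i,z\rangle\tilde b_i$ in $L^2(B_i)$. Since $u^5=\sigma(v^4)$, we can arrange that the first group contributes less than $\eta$ to every $v^k$ and that

$$
\sup_{z\in Z}\Big\|\sum_i\langle b_i,u^5\rangle c_i-\alpha F(z)\Big\|<2\eta. \tag{3.8}
$$

Finally apply Lemma 3.6 with $(q,n)=(4,L-1)$ and $(a,b)=(c_i,b_i)$. This changes $u^1,\dots,u^5$ arbitrarily little, so (3.8) persists. We obtain $\|v^{L-1}-\alpha F(z)\|_{L^2(\Omega\setminus\omega)}<4\eta$, and therefore $\|u^L-F(z)\|\le(2+4/\alpha)\eta$. Take $\eta$ small and apply Proposition 2.3. ∎

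## 4 A Lower Bound for Asymptotic $\varepsilon$-Optimality

In this section we consider the Poisson problem with data $z=Sw$. The preconditioner $M$ is any bounded self-adjoint operator. Positive constants $c,C$ depend only on $\alpha,\tau,d$. Put

$$
R_*=2(1+\alpha d^2\pi^4),\qquad\phi(x)=\prod_{i=1}^d\sin(\pi x_i),\qquad u^*(w)=T(Sw).
$$

Replacing $(S,\alpha,\tau)$ by $(\alpha^{-1/2}S,1,\tau/\alpha)$ changes neither $u^k$ nor $u^*$ as functions of $w$. We make this normalization in all proofs, keeping the above value of $R_*$.

### 4.1 Preliminaries

The eigenvalues $s_1\ge s_2\ge\cdots$ of $S$ satisfy $s_i\asymp i^{-2/d}$, and the normalized sine eigenfunctions are uniformly bounded. Since $d\le3$, we have $\sum s_i^2<\infty$. Thus $S:L^2\to L^\infty$ is bounded, and

$$
\Gamma=S^2(I+S^2)^{-1}
$$

has a continuous kernel on $\overline\Omega\times\overline\Omega$. Also $2\|\Gamma^{-1}\phi\|\le R_*$. Fix $r_0\in(0,1]$ such that $\|\Gamma w\|_\infty\le1/2$ whenever $\|w\|\le r_0$. For these $w$, (1.2) gives $u^*(w)=\Gamma w$.

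For a bounded self-adjoint operator $K$, Hölder's inequality for the spectral measure gives

$$
\big\||K|^tx\big\|\le\|x\|^{1-t/m}\|K^mx\|^{t/m}\qquad(0\le t\le m). \tag{4.1}
$$

The next lemma is a change of density in the spirit of Nikishin [14] and Maurey [15], proved by an extremal argument of the kind used by Lewis [16]. We need the density to come from a single Gaussian vector.

**Lemma 4.1.** Let $\mu$ be a probability measure and $\mathbf X:L^2(\Omega)\to L^2(\mu;\mathbb R^l)$ a compact linear operator. There is a centered Gaussian vector $g$ in $L^2(\Omega)$ with $\mathbb E\|g\|^2\le1$ such that the function $a=(1+\mathbb E|\mathbf Xg|^2)^{1/2}$ satisfies

$$
\int|\mathbf Xw|^2a^{-2}\,d\mu\le\|w\|^2\qquad(w\in L^2(\Omega)). \tag{4.2}
$$

*Proof.* For a positive semidefinite operator $K$ of trace at most one, let $g_K$ be centered Gaussian with covariance $K$. Put $q_K=\mathbb E|\mathbf Xg_K|^2\in L^1(\mu)$. These operators form a weak-* compact convex subset of the trace class.

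On this set, $K\mapsto q_K$ is affine and continuous into $L^1(\mu)$. Continuity is clear when $\mathbf X$ has finite rank, and follows in general by approximation in operator norm. Hence $\int\log(1+q_K)\,d\mu$ has a maximizer $K$. For a unit vector $w$, differentiation along the segment from $K$ to $w\otimes w$ gives

$$
\int\frac{|\mathbf Xw|^2}{1+q_K}\,d\mu\le\int\frac{q_K}{1+q_K}\,d\mu\le1.
$$

Take $g=g_K$. ∎

Put $\varrho(t)=t-P(t)$. For $\tau=0$ and $M=(I+S^2)^{-1}$, the iteration becomes $v^{k+1}=\Gamma(w+\varrho(v^k))$. We show that its convergence is no faster than linear, even under perturbations with memory.

**Lemma 4.2.** There are $w_0$ with $\|w_0\|\le R_*$ and constants $\rho_0,\vartheta>0$ with the following property. Let $n\ge2$, $y^0=0$ and $y^1,\dots,y^n\in L^2$. Put $h^0=w_0$ and $h^k=\varrho(y^k)-\varrho(y^{k-1})$ for $k\ge1$. If

$$
\|y^{k+1}-y^k-\Gamma h^k\|\le\sum_{j=0}^k\rho_0^{j+1}\|h^{k-j}\|\qquad(0\le k<n), \tag{4.3}
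$$

then $\|P(y^n)-P(y^{n-1})\|\ge\vartheta^n$.

*Proof.* Let $x_0$ be the center of $\Omega$, and let $\bar\gamma$ be the maximum modulus of the kernel of $\Gamma$. The kernel is positive at $(x_0,x_0)$. Hence it is at least some $\gamma>0$ on $N\times N$, for a ball $N\subset\Omega$ centered at $x_0$.

Choose a concentric ball $N_0$ with $|N_0|\le\min\{|N|/2,1/(16\bar\gamma)\}$. Then choose $\eta\in(0,1/2)$ so small that $\bar y=(1+2\eta)\phi$ is at most $1-\eta$ outside $N_0$. Define

$$
w_0=\Gamma^{-1}\bar y,\qquad N_1=\{\bar y\ge1+\eta\}\subset N_0,\qquad\theta=\gamma|N_1|/4\in(0,1/2).
$$

Put $f^1=\varrho(\bar y)$, $\beta_1=\|f^1\|_{L^1}\in(0,2\eta|N_0|]$ and $\beta_0=\beta_1/\theta$. Set

$$
C_1=\max\{(2\bar\gamma+1)/\theta,\ 2\|w_0\|/\beta_1\},\qquad\kappa=2C_1\rho_0.
$$

We take $\rho_0\le\theta/2$ sufficiently small in terms of the constants already fixed.

We claim that for $1\le k<n$ there is $f^k\ge0$, vanishing outside $N_0$, whose integral $\beta_k$ satisfies

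$$
\theta\beta_{k-1}\le\beta_k\le\tfrac12\beta_{k-1},\qquad\|h^k-f^k\|_{L^1}\le\frac{\gamma}{2\bar\gamma}\beta_k,\qquad\|h^k\|\le C_1\beta_k. \tag{4.4}
$$

For $k=1$ this follows from $\|y^1-\bar y\|\le\rho_0\|w_0\|$. The last inequality also holds for $k=0$.

Assume (4.4) up to $k$, and put $r^{i+1}=y^{i+1}-y^i-\Gamma h^i$. By (4.3), $\|r^{i+1}\|\le\kappa\beta_i$ for $0\le i\le k$. For $1\le i\le k$, the kernel bounds give

$$
\Gamma h^i\ge\gamma\beta_i/2\ \text{ on }N,\qquad\|\Gamma h^i\|_\infty\le2\bar\gamma\beta_i. \tag{4.5}
$$

In the identity

$$
y^{k+1}-\bar y=\sum_{i=1}^k\Gamma h^i+\sum_{i=0}^kr^{i+1},
$$

the first sum is bounded pointwise by $4\bar\gamma\beta_1\le\eta/2$, and the second has norm at most $2\kappa\beta_0$. The same bounds apply to $y^k-\bar y$. So both $y^k$ and $y^{k+1}$ are within $\eta$ of $\bar y$ outside a set $\omega$ of measure at most $32\kappa^2\beta_0^2/\eta^2$.

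Consequently $h^{k+1}=\chi\,(\Gamma h^k+r^{k+1})$, where $0\le\chi\le1$, $\chi=1$ on $N_1\setminus\omega$, and $\chi=0$ outside $N_0\cup\omega$. Define $f^{k+1}=1_{N_0}\chi\,\Gamma h^k$. For small $\rho_0$ we have $|\omega|\le|N_1|/2$. Then (4.5) gives

$$
\theta\beta_k\le\beta_{k+1}\le\beta_k/8,\qquad\|h^{k+1}-f^{k+1}\|_{L^1}\le(2\bar\gamma|\omega|+\kappa)\beta_k,\qquad\|h^{k+1}\|\le(2\bar\gamma+\kappa)\beta_k.
$$

These inequalities imply (4.4) for $k+1$ when $\rho_0$ is small, independently of $k$.

Finally take $k=n-1$. The set $N\setminus(N_0\cup\omega)$ has measure at least $|N|/4$, and on it $P(y^n)-P(y^{n-1})=\Gamma h^{n-1}+r^n$. Therefore

$$
\|P(y^n)-P(y^{n-1})\|\ge(\gamma|N|^{1/2}/4-\kappa)\beta_{n-1}\ge c\,\theta^n\ge\vartheta^n
$$

for a suitable $\vartheta>0$. ∎

### 4.2 Accurate Layers Bound the Preconditioner

The following proposition is the central estimate. Its constant does not depend on $\|M\|$. We write $1_D$ also for multiplication by the indicator of $D$.

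**Proposition 4.3.** Let $m\ge1$ and $0<\varepsilon\le1/2$. Suppose that $\|u^k-u^*(w)\|\le\varepsilon$ for $m<k\le2m+1$ and all $\|w\|\le r_0$. Then there is a measurable set $D\subset\Omega$ with

$$
|\Omega\setminus D|\le384(m+1)\varepsilon^2,\qquad\|J^mS1_D\|^2\le C^m\log(1/\varepsilon).
$$

*Proof.* Put $X_k=SJ^kS$. Summation by parts in (1.4) gives, for $k\ge1$,

$$
X_kw=-v^k+X_0(w-u^k)+\sum_{i=1}^{k-1}X_{k-i}(u^{i+1}-u^i). \tag{4.6}
$$

For $\|w\|\le r_0$, let $\omega(w)$ be the set where $|u^{k+1}|=1$ for some $m\le k\le2m$. Since $|u^*(w)|\le1/2$, we have $|\omega(w)|\le4(m+1)\varepsilon^2$. Outside this set, $|v^k|\le1+2\tau$ for these $k$. So the first two terms on the right of (4.6) are bounded there pointwise by $C$.

Let $E\subset\Omega$ be measurable with $|E|\ge384(m+1)\varepsilon^2$, and let $\mu$ be normalized Lebesgue measure on $E$. For a constant $\Xi\ge2$ chosen below, define

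$$
\mathbf Xw=|E|^{1/2}\big(\Xi^{-k}X_kw\big)_{k=0}^{2m}\quad\text{on }E.
$$

Split $\mathbf X=(\mathbf X',\mathbf X'')$ into the components with $k<m$ and those with $k\ge m$. Let $g$ and $a$ be given by Lemma 4.1.

*Step 1: the high powers dominate on at most half of $E$.* By (4.6), on $E\setminus\omega(w)$,

$$
|\mathbf X''w|\le C/\Xi+\sum_{i=1}^{2m-1}\Xi^{-i}\,|\mathbf X(u^{i+1}-u^i)|.
$$

Since $a\ge1$ and $\|u^{i+1}-u^i\|\le2$, (4.2) yields

$$
\int_{E\setminus\omega(w)}|\mathbf X''w|^2a^{-2}\,d\mu\le C/\Xi^2\qquad(\|w\|\le r_0). \tag{4.7}
$$

Let $E_0=\{x\in E:\mathbb E|\mathbf X''g|^2>a^2/2\}$. A centered Gaussian vector $V$ satisfies $\mathbb E|V|^4\le3(\mathbb E|V|^2)^2$. By the Paley–Zygmund inequality, $|\mathbf X''g(x)|>a(x)/2$ with probability at least $1/12$, for almost every $x\in E_0$. Moreover $\mathbb P(\|g\|>5)\le1/25$, and $1/12-1/25>1/24$.

By Fubini's theorem, some realization $w=r_0g/5$ therefore satisfies $\|w\|\le r_0$ and

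$$
\mu\{|\mathbf X''w|>r_0a/10\}\ge\mu(E_0)/24.
$$

On the other hand, (4.7) bounds the left side by $1/96+C/\Xi^2$. Fix $\Xi$, depending only on $\alpha,\tau,d$, so that this is at most $1/48$. Then $\mu(E_0)\le1/2$, and

$$
a^2\le2\big(1+\mathbb E|\mathbf X'g|^2\big)\quad\text{on }E\setminus E_0. \tag{4.8}
$$

*Step 2: self-adjointness bounds the low powers.* For $t\ge1$, put $D_t=\{x\in E\setminus E_0:a(x)\le t\}$. By (4.2), $\|1_{D_t}X_{2m}\|\le\Xi^{2m}t$. Since $J$ is self-adjoint,

$$
\|J^mS1_{D_t}\|^2=\|1_{D_t}X_{2m}1_{D_t}\|\le\Xi^{2m}t. \tag{4.9}
$$

For $k\le m$ we have $J^{2k}\preceq I+J^{2m}$. Hence

$$
\|1_{D_t}X_k\|^2\le\|S\|^2\|J^kS1_{D_t}\|^2\le C\,\Xi^{2m}t.
$$

Together with (4.8) and $\mathbb E\|g\|^2\le1$, this gives

$$
\int_{D_t}a^2\,d\mu\le2+2\sum_{k<m}\Xi^{-2k}\,\mathbb E\|1_{D_t}X_kg\|^2\le C\,\Xi^{2m}t.
$$

The right side is only linear in $t$. It follows that $\mu(D_{2t}\setminus D_t)\le C\Xi^{2m}/t$. Since $a$ is finite almost everywhere, summation over dyadic multiples of $t$ gives

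$$
\mu\big((E\setminus E_0)\setminus D_t\big)\le C\,\Xi^{2m}/t.
$$

Take $t$ to be a sufficiently large constant multiple of $\Xi^{2m}$. Then $|D_t|\ge|E|/4$, and (4.9) gives $\|J^mS1_{D_t}\|^2\le C^m$.

*Step 3: exhaustion.* Start with $E=\Omega$ and repeatedly remove the subset found in Step 2, stopping as soon as the remainder has measure less than $384(m+1)\varepsilon^2$. This takes at most $C\log(1/\varepsilon)$ steps. Let $D$ be the union of the removed sets $D^{(i)}$. Since they are disjoint,

$$
\|J^mS1_D\|^2=\|1_DSJ^m\|^2\le\sum_i\|1_{D^{(i)}}SJ^m\|^2\le C^m\log(1/\varepsilon).\qquad∎
$$

### 4.3 Removing the Exceptional Set

Let $n\ge2$ and $A\ge2$, and suppose that

$$
\|u^k-u^*(w)\|\le e^{-An}\qquad(n\le k\le4n+5,\ \|w\|\le R_*). \tag{4.10}
$$

We call a quantity *moderate* if its norm is at most $(CA)^{Cn}$, and *negligible* if its norm is at most $(CA)^{Cn}e^{-cAn}$. The product of a moderate and a negligible quantity is negligible. A negligible quantity is bounded by $\rho^n$, where $\rho\to0$ as $A\to\infty$, uniformly in $n$ and $M$.

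Apply Proposition 4.3 with $m=2n+2$ and $\varepsilon=e^{-An}$. Put $S_D=S1_D$ and $G_j=S_D^*J^jMS_D$. Consider the reduced iteration

$$
\tilde u^{k+1}=P\Big(\frac{\tau\tilde u^k+S_D^*q^k}{1+\tau}\Big),\qquad q^{k+1}=Jq^k+MS_D(w-\tilde u^{k+1}),\qquad\tilde u^0=q^0=0. \tag{4.11}
$$

If $P$ is omitted, the iteration is linear. We denote its $k$-th output by $\Gamma_kw$.

**Lemma 4.4.** Assume (4.10). Then:

1. $S-S_D$ is negligible;
2. $G_j$ is moderate for $j<m$, and $\Gamma_k$ is moderate for $k\le m+1$;
3. $\tilde u^k-u^*(w)$ and $\Gamma_k-\Gamma$ are negligible for $n\le k\le m+1$ and $\|w\|\le R_*$.

*Proof.* The number $\eta=|\Omega\setminus D|^{1/2}$ is negligible, and $\|S-S_D\|=\|1_{\Omega\setminus D}S\|\le C\eta$. By Proposition 4.3 and (4.1), there is $\Lambda=CA\ge1$ such that

$$
\|J^jMS_D\|\le\Lambda^{j+1},\qquad\|G_j\|_{L^2\to L^\infty}\le C\Lambda^{j+1}\qquad(j<m).
$$

Let $u^k$ now be the output of the original iteration for the datum $1_Dw$. By (1.4),

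$$
1_Dv^k=\sum_{j<k}G_j(w-u^{k-j})-\sum_{j<k}S_D^*J^jMS1_{\Omega\setminus D}u^{k-j}.
$$

Thus $\delta_k=\|u^k-\tilde u^k\|$ satisfies

$$
\delta_{k+1}\le2\eta+\delta_k+C\sum_{j<k}\Lambda^{j+1}(\delta_{k-j}+\eta)\qquad(k\le m).
$$

Induction gives $\delta_k\le(C\Lambda)^k\eta$. Also $\|u^*(1_Dw)-u^*(w)\|\le C\eta$. With (4.10), this proves the claim about $\tilde u^k$.

The linear iteration satisfies

$$
(1+\tau)\Gamma_{k+1}=\tau\Gamma_k+\sum_{j<k}G_j(I-\Gamma_{k-j}).
$$

The same induction gives $\|\Gamma_k\|_{L^2\to L^\infty}\le(C\Lambda)^k$ for $k\le m+1$. If $\|w\|\le r_0(C\Lambda)^{-m-1}$, the projection in (4.11) is therefore inactive up to layer $m+1$. For such $w$ we have $\tilde u^k=\Gamma_kw$ and $u^*(w)=\Gamma w$. The reciprocal of this radius is moderate, so $\Gamma_k-\Gamma$ is negligible. ∎

### 4.4 The Lower Bound and the Regularity Threshold

**Theorem 4.5.** Consider the Poisson problem with $\alpha>0$ and $\tau\ge0$. There is $A=A(\alpha,\tau,d)$ such that, for every bounded self-adjoint operator $M$ and every $n\ge2$,

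$$
\max_{n\le k\le4n+5}\ \sup_{\|w\|\le R_*}\|u^k(Sw)-T(Sw)\|>e^{-An}.
$$

*Proof.* We assume (4.10) and derive a contradiction for large $A$, uniformly in $n$ and $M$.

**Case $\tau=0$.** Define

$$
H=I+S_DS_D^*,\qquad\tilde J=I-H^{1/2}MH^{1/2},\qquad V=H^{-1/2}S_D,\qquad Y_j=V^*\tilde J^jV.
$$

Put $y^k=S_D^*q^k$. Since $\tilde u^{k+1}=y^k-\varrho(y^k)$, (4.11) becomes

$$
q^{k+1}=(I-MH)q^k+MS_D(w+\varrho(y^k)).
$$

We have $S_D^*(I-MH)^jMS_D=Y_j-Y_{j+1}$, and hence

$$
y^k=\sum_{j<k}(Y_j-Y_{j+1})\big(w+\varrho(y^{k-1-j})\big). \tag{4.12}
$$

Omitting $\varrho$ shows that $\Gamma_{k+1}=Y_0-Y_k$. Also $\|Y_0-\Gamma\|\le C\|S-S_D\|$. By Lemma 4.4, $\|\tilde J^nV\|^2=\|Y_{2n}\|$ is therefore negligible. Since $\|V\|\le1$, (4.1) gives

$$
\|Y_j\|\le\big\||\tilde J|^{j/2}V\big\|^2\le\|Y_{2n}\|^{j/(2n)}\le\rho^j\qquad(1\le j\le2n),
$$

where $\rho\to0$ as $A\to\infty$. We may also assume that $\|Y_0-\Gamma\|\le\rho<1$.

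Take $w=w_0$ and define $h^k$ as in Lemma 4.2. Subtracting consecutive instances of (4.12) gives

$$
y^{k+1}-y^k=\sum_{j=0}^k(Y_j-Y_{j+1})h^{k-j}.
$$

Therefore, for $k<n$,

$$
\|y^{k+1}-y^k-\Gamma h^k\|\le2\rho\|h^k\|+2\sum_{j=1}^k\rho^j\|h^{k-j}\|\le\sum_{j=0}^k(2\sqrt\rho)^{j+1}\|h^{k-j}\|.
$$

For large $A$, Lemma 4.2 yields $\|\tilde u^{n+1}-\tilde u^n\|\ge\vartheta^n$. By Lemma 4.4 this difference is negligible, which is a contradiction for large $A$.

**Case $\tau>0$.** Here we use only the linear version of (4.11). Let $U_kw$ and $Q_kw$ be the increments of its control and of $q$ from step $k$ to step $k+1$. Then $U_k=\Gamma_{k+1}-\Gamma_k$, $U_0=0$, $Q_0=MS_D$, and for $k\ge1$,

$$
(1+\tau)U_k=\tau U_{k-1}+S_D^*Q_{k-1},\qquad Q_k=JQ_{k-1}-MS_DU_k. \tag{4.13}
$$

*Step 1: $Q_n$ is negligible.* By Lemma 4.4, $U_k$ is moderate for $k\le2n+2$ and negligible for $n\le k\le2n+2$. By (4.13), $S_D^*Q_k$ is negligible for $n\le k\le2n+1$. Hence

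$$
S_D^*J^jQ_n=S_D^*Q_{n+j}+\sum_{i=1}^jG_{j-i}U_{n+i}
$$

is negligible for $0\le j\le n+1$. On the other hand,

$$
Q_n=(J^n-J^{n+1})S_D-\sum_{i=1}^n(J^{n-i}-J^{n-i+1})S_DU_i.
$$

Take the adjoint of this identity and multiply it by $Q_n$ on the right. It follows that $Q_n^*Q_n$, and hence $Q_n$, is negligible.

*Step 2: a polynomial identity.* Complexify $L^2$ and put

$$
U(\zeta)=\sum_{k=1}^nU_k\zeta^k,\qquad Q(\zeta)=\sum_{k=0}^{n-1}Q_k\zeta^k.
$$

Then $U(1)=\Gamma_{n+1}$, and (4.13) gives

$$
\begin{aligned}
(I-\zeta J)Q(\zeta)&=MS_D(I-U(\zeta))-\zeta^nQ_n,\\
(1+\tau-\tau\zeta)U(\zeta)&=\zeta S_D^*Q(\zeta)-\tau\zeta^{n+1}U_n.
\end{aligned}
$$

Let $A\ge2(1+\tau)/\tau$ and $\zeta=Ae^{\mathrm it}$. On this circle, $U(\zeta)$ is moderate. For real $\lambda$ we have $|1-\zeta\lambda|\ge\max\{1,A|\lambda|\}\,|\sin t|$. Thus, when $\sin t\ne0$, we have $\|(I-\zeta J)^{-1}\|\le1/|\sin t|$, and

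$$
K(\zeta):=\frac{\zeta}{1+\tau-\tau\zeta}(I-\zeta J)^{-1}M\quad\text{satisfies}\quad\|K(\zeta)\|\le\frac4{\tau|\sin t|}.
$$

Eliminate $Q(\zeta)$ and replace $S_D$ by $S$. For $|\sin t|\ge1/(An)$, we obtain

$$
U(\zeta)=SK(\zeta)S\,(I-U(\zeta))+\mathcal E(\zeta),\qquad\mathcal E(\zeta)\text{ negligible}. \tag{4.14}
$$

*Step 3: a high-frequency datum.* Choose $r\le CAn$ with $s_{r+1}^2\le\tau/(8An)$. By counting dimensions, the span of the first $r(n+1)+1$ eigenfunctions of $S$ contains a real unit vector $w$ such that $w,U_1w,\dots,U_nw$ are all orthogonal to the first $r$ eigenfunctions. The number $1/\|Sw\|$ is moderate.

Let $|\sin t|\ge1/(An)$. Apply (4.14) to $w$, project away the first $r$ eigenfunctions, and then apply $S$. Since $s_{r+1}^2\|K(\zeta)\|\le1/2$, we get

$$
\|SU(\zeta)w\|\le\tfrac12\|S(w-U(\zeta)w)\|+C\|\mathcal E(\zeta)\|.
$$

For large $A$, this implies $\|S(w-U(\zeta)w)\|\le3\|Sw\|$. By (4.14), the scalar polynomial

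$$
\psi(\zeta)=\langle U(\zeta)w,w\rangle/\|Sw\|^2
$$

therefore satisfies $|\psi(Ae^{\mathrm it})|\le C/|\sin t|$ for these $t$. The remaining $t\in[0,2\pi]$ have measure at most $C/(An)$, and $\psi$ is moderate there. Hence

$$
\int_0^{2\pi}\log^+|\psi(Ae^{\mathrm it})|\,dt\le C+\frac{C\log(CA)}A\le C.
$$

Since $\psi(0)=0$, the function $\log|\psi(\zeta)/\zeta|$ is subharmonic. The Poisson kernel of the disc $|\zeta|<A$ at the point $1$ is at most $3$ relative to $dt/(2\pi)$. It follows that $|\psi(1)|\le C/A$.

However, $\psi(1)$ differs negligibly from $\langle\Gamma w,w\rangle/\|Sw\|^2\ge(1+s_1^2)^{-1}$. This is a contradiction for large $A$. ∎

**Corollary 4.6.** Consider the Poisson problem with $\alpha>0$, $\tau\ge0$ and $s>0$. For every sufficiently large $R$ and all sufficiently small $\varepsilon$:

1. if $s>2$, then $L_0(\varepsilon,Z_s(R))=3$;
2. if $s\le2$, then $A^{-1}\log(1/\varepsilon)\le L_0(\varepsilon,Z_s(R))\le C_R\log(1/\varepsilon)$, where $A$ is given by Theorem 4.5 and $C_R$ is independent of $\varepsilon$.

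*Proof.* We first show that $L_0\ge3$ for every $s$. Let $w_1=\Gamma^{-1}\phi$, so that $u^*(w_1)=\phi$. For large $R$, the data corresponding to $w_1$ and $2w_1$ lie in $Z_s(R)$. For every $M$, the second output $u^2(z)=\sigma(SMz)$ satisfies

$$
u^2(2z)=P(2u^2(z)).
$$

If it is $\varepsilon$-optimal at both data, then $\|u^*(2w_1)-P(2\phi)\|\le3\varepsilon$.

But $u=P(2\phi)$ is not optimal for $2w_1$. Indeed, (1.2) would give $u=P(2\phi+S^2(2\phi-u))$. The strong maximum principle gives $S^2(2\phi-u)>0$ in $\Omega$, so this identity fails on $\{2\phi<1\}$. Thus $L_0\ge3$ for small $\varepsilon$.

If $s>2$, then $-\Delta Z_s(R)$ is bounded in $H^{s-2}$, and hence relatively compact in $L^2$. Theorem 3.5 gives $L_0\le3$.

If $s\le2$, the set $\{Sw:\|w\|\le R_*\}$ is bounded in $H^2\cap H_0^1$, so it lies in $Z_s(R)$ for large $R$. Take $L=4L_0+5$ in Definition 1.1 and $n=L_0$ in Theorem 4.5. This gives $\varepsilon>e^{-AL_0}$. The upper bound is (1.5). ∎

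**Remark 4.7.** For fixed $M$ and fixed depth, the outputs of a network that tracks (1.3) with tolerance $\delta$ converge uniformly to the exact outputs as $\delta\to0$, because each step of (1.3) is Lipschitz. In the proof of [1, Theorem 4.16], the preconditioner does not depend on $\delta$. Theorem 4.5 therefore shows that the order $\log(1/\varepsilon)$ in that theorem, and in its corollary for $s\le2$, cannot be improved by any self-adjoint preconditioner independent of $\delta$. This remains true if the preconditioner depends on $\varepsilon$ and on the total depth.

## 5 Conclusions

For box-constrained Poisson control on the cube in dimension at most three, with exact layers and an arbitrary shared SPD preconditioner, the depth needed for asymptotic $\varepsilon$-optimality on the balls $Z_s(R)$ has a threshold at $s=2$. This is the regularity that $S$ gives to an $L^2$ control. For large $R$ and small $\varepsilon$, the optimal starting layer is three above the threshold. At and below it, the logarithmic bound of [1] is sharp.

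Two questions remain open. The first is whether constant depth is possible for smooth data with the convolutional preconditioners of [1]. The second is how many consecutive accurate layers force logarithmic depth for $s\le2$. For $\tau=0$, one layer does not, while the layers $n,\dots,4n+5$ do.
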